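\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\de{{\rm d}}
\def\HH{\mathcal H}
\def\PP{\mathcal P}
\def\BB{\mathcal B}
\def\FF{\mathcal F}
\def\NN{\mathcal N}
\def\EE{\mathcal E}
\def\QQ{\mathcal Q}
\def\CC{\mathsf C}
\def\eps{\varepsilon}
\def\bx{\boldsymbol x}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Mean field steady states of a quadratic random dynamical system under multi-frequency drive: cusps at rational frequency ratios, fragmented pass bands, and the cost of synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the response to incoherent periodic signals of a high-dimensional random dynamical system with linear and quadratic non-reciprocal interactions, a convex increasing confinement and an unstable origin. All results concern the steady state equations of dynamical mean field theory. We say that a drive synchronizes the system if these equations have a solution with non-positive maximal Lyapunov exponent. For one frequency, Fournier and Urbani found numerically that synchronization occurs in a frequency window. We prove that this picture cannot be extended to two frequencies. Synchronization is decided by the sign of a continuous function of the drive, and this function has a cusp at every set of two or more commensurate frequencies. Detuning one of them by $\delta$, in either direction, increases it by a positive multiple of $|\delta|^{2/3}$ to leading order. As a consequence, for Baire-generic amplitudes and first frequency, infinitely many pass bands and stop bands of the second frequency lie between any pass band and any stop band. We also show that no periodic superposition of finitely many incoherent tones synchronizes with minimal power. Finally, whatever its spectrum, a stationary synchronizing input must carry at least $3/4$ of the variance of the quadratic force in the synchronized state.
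\end{abstract}

\tableofcontents

\section{Introduction}
Large systems with random non-reciprocal interactions are often chaotic. An external signal can remove this chaos, so that the response of the system becomes reproducible. The effect matters for recurrent neural networks, which have to combine spontaneous activity with a reliable response to stimuli \cite{SCS,RAS}.

The best understood input is a single tone with an independent random phase on each degree of freedom. The amplitude needed to suppress chaos is then a non-monotonic function of the frequency, and the system behaves as a band-pass filter \cite{RAS,FU}. Most signals contain more than one frequency. This raises two questions.
\begin{enumerate}
\item {\bf Shape of the filter.} With several tones, do the synchronizing frequencies still form a finite number of windows?
\item {\bf Cost of synchronization.} Is the best single tone the cheapest way to suppress chaos? If not, how much power can be saved?
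\end{enumerate}
In this work we address both questions for the model that Fournier and Urbani \cite{FU} call the simplest one.

\paragraph*{Related Literature --}
Dynamical mean field theory (DMFT) for random neural networks goes back to Sompolinsky, Crisanti and Sommers \cite{SCS}, who also expressed the maximal Lyapunov exponent (MLE) through a Schr\"odinger operator. Rajan, Abbott and Sompolinsky \cite{RAS} computed the transition line under one tone. Later works considered adaptation \cite{MGS}, balanced networks \cite{Eng} and plasticity \cite{FSU}. For white noise input, Schuecker, Goedeke and Helias \cite{SGH} showed that a drive can suppress chaos by narrowing the well of the Schr\"odinger operator, and the same mechanism is at work below. In low dimension, Mettin and Kurz \cite{MK} found that signals with several modes can control chaos with little power.

The closest work is \cite{FU}. Its Sec.~6.5.1 gives the steady state equation for several incoherent tones, integrates the DMFT for some commensurate pairs, and leaves the corresponding phase diagram open. We know of no earlier determination of the structure of that phase diagram.

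Singularities at all rational values of a frequency are familiar in linear problems. The band edges of Harper's operator have corners at rational flux \cite{Wil,RB}, which are observed in superconducting networks \cite{Pan}. We borrow from this literature the idea of treating the detuning as a slowly varying phase. Here the potential is fixed self-consistently and sits at a fold, which changes the exponent from $1$ to $2/3$. The inner equation that results was studied by Holmes \cite{Hol}, at one value of its parameter, in combustion theory. We also use classical ideas on minimal solutions of convex problems \cite{CR} and on perturbed test functions in homogenization \cite{Ev}.

\paragraph*{Our contribution --}
We assume a convex increasing confinement and an unstable origin. We take the steady state DMFT equation and the formula for the MLE from \cite{FU}, and we call a drive \emph{synchronizing} if it admits a steady state with non-positive MLE. Within this setting we prove the following.
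\begin{itemize}
\item A superposition of incoherent tones is synchronizing if and only if a continuous function $M$ of the amplitudes and frequencies is non-negative (Theorem~\ref{thm:margin}).
\item At every set of two or more commensurate frequencies, detuning one tone by $\delta$ increases $M$ by $(\Gamma+o(1))|\delta|^{2/3}$, with $\Gamma>0$ (Theorem~\ref{thm:cusp}). Commensurate frequencies therefore favor chaos, in contrast with the Arnold tongues of a forced oscillator.
\item For two tones and Baire-generic values of the other parameters, infinitely many bands of each kind lie between any pass band and any stop band of the second frequency (Theorem~\ref{thm:bands}).
\item Every periodic synchronizing superposition of finitely many tones, including the best single tone, is beaten by one of smaller power. On the other hand, the power of any stationary synchronizing input is at least $3/4$ of the variance of the quadratic force. For a static input at threshold this ratio is $1$ (Theorem~\ref{thm:power}).
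\end{itemize}
These are statements about steady states. We do not prove the $N\to\infty$ limit or the convergence of the transient dynamics, and we do not exclude that a chaotic state co-exists with the synchronized one in a pass band.

\paragraph*{Structure of the manuscript --}
In Sec.~\ref{sec:model} we define the model, and in Sec.~\ref{sec:dmft} we recall its DMFT. In Sec.~\ref{sec:steady} we construct the synchronized state and the function $M$. In Sec.~\ref{sec:cusp} we compute the cusp. Sec.~\ref{sec:phase} derives the consequences for the phase diagram, and Sec.~\ref{sec:power} treats the input power.

\section{Models}\label{sec:model}
The state $\bx\in\R^N$ evolves according to
\begin{equation}\label{eq:model}
\partial_t x_i=-\hat\mu\big(|\bx|^2/N\big)x_i+g\,r_i(\bx)+\sum_{k=1}^K I_k\cos\big(\omega_kt+\theta_i^{(k)}\big).
\end{equation}
The fields $r_i$ are independent centered Gaussian processes with covariance $f(\bx\cdot\boldsymbol y/N)$, where $f(z)=g_1^2z+2g_2^2z^2$. The phases $\theta_i^{(k)}$ are independent and uniform on $[0,2\pi]$. All amplitudes $I_k$ and frequencies $\omega_k$ are positive, and the frequencies need not be distinct. We take $g,g_2>0$ and $g_1\ge0$, and we write
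\[
a=g^2g_1^2,\qquad b=2g^2g_2^2 .
\]

\paragraph{The confining term --}
Throughout the paper, $\hat\mu$ is $C^1$, convex and strictly increasing on $[0,\infty)$, and $\hat\mu(0)<gg_1$. The last condition says that the origin is linearly unstable without the drive. These assumptions include the choice $\hat\mu(z)=z$, $g_1=g_2=1$ made for the driven system in \cite{FU}.

\section{Dynamical mean field theory}\label{sec:dmft}
\subsection{DMFT for the steady state}
Let $\PP$ be the cone of real continuous positive definite functions on $\R$. These are the Fourier transforms of finite symmetric positive measures. The cone is closed under sums, products and locally uniform limits, and $\|F\|_\infty=F(0)$ for $F\in\PP$.

Following \cite[Sec.~6.5.1]{FU}, a \emph{steady state} is a correlation function $c\in\PP\cap C^2$ such that
\begin{equation}\label{eq:steady}
(\mu_\infty^2-\partial_\tau^2)\,c=ac+bc^2+\frac12\sum_{k=1}^KI_k^2\cos(\omega_k\tau),\qquad \mu_\infty=\hat\mu(c(0))>0 .
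\end{equation}
Two replicas receive the same drive, so the drive cancels from the equation for their distance. The MLE is therefore given by the formula of \cite[Sec.~7.3]{FU}, which we adopt as its definition:
\begin{equation}\label{eq:mle}
\Lambda_0=-\mu_\infty+\sqrt{\mu_\infty^2-\eps_0},\qquad
\eps_0=\inf\operatorname{spec}_{L^2(\R)}\HH,\qquad
\HH=-\partial_\tau^2+\mu_\infty^2-a-2bc(\tau).
\end{equation}
Thus $\Lambda_0\le0$ if and only if $\HH\ge0$.

\subsection{Reduced equations}
Set $u=bc$, $\kappa=\mu_\infty^2-a$, $p_k=bI_k^2/4$ and $q(\tau)=\sum_k2p_k\cos(\omega_k\tau)$. The differential equation in \eqref{eq:steady} becomes
\begin{equation}\label{eq:u}
(\kappa-\partial_\tau^2)\,u=u^2+q .
\end{equation}
By a solution of \eqref{eq:u} we always mean one in $\PP\cap C^2$. With $w=u-\kappa/2$ and $E=\kappa^2/4$, we also have
\begin{equation}\label{eq:w}
w''+w^2+q=E,\qquad \HH=-\partial_\tau^2-2w .
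\end{equation}
We first treat $\kappa$ as a free parameter and impose $\mu_\infty=\hat\mu(c(0))$ afterwards. Eq.~\eqref{eq:u} gives positivity in Fourier space, while Eq.~\eqref{eq:w} gives a comparison principle in real space. We need both.

\section{Steady state dynamics}\label{sec:steady}
\subsection{Three estimates}
The letter $\CC$ denotes constants that may change from line to line. We write $\BB$ for the bounded uniformly continuous functions on $\R$, and $\BB^2$ for the elements of $\BB$ whose first two derivatives lie in $\BB$. Solutions of \eqref{eq:u} belong to $\BB^2$.

\begin{lemma}\label{lem:bound}
Suppose $y''+\alpha y^2+\beta y=F$ on $[-2,2]$, where $\alpha,\beta,F$ are continuous, $1/L\le\alpha\le L$, $|\beta|\le L$ and $F\le L$. Then
\[
\sup_{[-1,1]}\big(|y|+|y'|\big)+\int_{-1}^1|F|\le\CC(L).
\]
\end{lemma}
\begin{proof}
Take $\zeta\in C_c^\infty(-2,2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$. Integration by parts gives
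\[
\int\zeta^4(\alpha y^2+L-F)=L\int\zeta^4-\int y\big((\zeta^4)''+\beta\zeta^4\big)\le\CC+\CC\int\zeta^2|y| .
\]
By Young's inequality, $\int_{-1}^1y^2$ and $\int_{-1}^1|F|$ are bounded. The equation then bounds $\int_{-1}^1|y''|$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $w,z$ be bounded $C^2$ functions on $\R$ with $z''+z^2\le w''+w^2$. If $\HH=-\partial_\tau^2-2w\ge0$, then $w\le z$.
\end{lemma}
\begin{proof}
The difference $\Delta=w-z$ satisfies $\HH\Delta\le-\Delta^2$. Let $\zeta_R=\zeta(\cdot/R)$, with $\zeta$ as above. The quadratic form of $\HH$ on $\zeta_R\Delta_+$ gives
\[
0\le\int(\zeta_R')^2\Delta_+^2+\int\zeta_R^2\Delta_+\HH\Delta\le\frac{\CC}{R}-\int\zeta_R^2\Delta_+^3 .
\]
Letting $R\to\infty$ gives $\Delta_+=0$.
\end{proof}

\begin{lemma}\label{lem:semi}
Let $u\in\PP$ and $\HH=-\partial_\tau^2+\kappa-2u$.
\begin{enumerate}
\item[(i)] Let $D\in\BB^2$ and $\eta>0$. If $D$ and $\HH D-\eta$ are both non-negative, or both in $\PP$, then $\eps_0>0$.
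\item[(ii)] If $\eps_0>0$, then $\HH$ has a bounded inverse on $\BB$, and this inverse maps $\PP$ into $\PP$.
\end{enumerate}
\end{lemma}
\begin{proof}
By the Feynman--Kac formula, $e^{-t\HH}$ has a symmetric positive kernel, bounded by $e^{\CC t}$ times the heat kernel. It also preserves $\PP$, because each term of its Dyson series in powers of $2u$ does. Hence its norm on $L^\infty$ is $Z(t)=(e^{-t\HH}1)(0)$, and Schur's test gives $e^{-t\eps_0}\le Z(t)$.

For (i), evaluate $D=e^{-T\HH}D+\int_0^Te^{-t\HH}\HH D\,\de t$ at $\tau=0$. Under either hypothesis we get $\eta\int_0^TZ\le D(0)$ for all $T$. So $e^{-t\eps_0}$ is integrable on $[0,\infty)$.

For (ii), split $1$ into the indicators of $|\tau|\le t^2$ and $|\tau|>t^2$. Since $e^{-\HH}$ maps $L^2$ to $L^\infty$, we obtain $Z(t)\le\CC te^{-t\eps_0}+\CC e^{\CC t-t^3/4}$ for $t\ge1$. The required inverse is $\int_0^\infty e^{-t\HH}\de t$.
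\end{proof}

\subsection{The synchronized solution}
Let $e_1,\dots,e_K$ be the standard basis of $\Z^K$. Put $Q_{\pm e_k}=p_k$, and $Q_m=0$ for all other $m\in\Z^K$. For $\kappa>0$ consider
\begin{equation}\label{eq:U}
U_m=\frac{(U*U)_m+Q_m}{\kappa+(m\cdot\omega)^2},\qquad m\in\Z^K .
\end{equation}
Iterating the right-hand side from $U=0$ gives an increasing sequence, whose limit $U^\kappa$ solves \eqref{eq:U}. Its entries lie in $(0,\infty]$, are even in $m$ and are non-increasing in $\kappa$. When $S(\kappa)=\sum_mU_m^\kappa$ is finite, so is $\sum_m(m\cdot\omega)^2U^\kappa_m$, and
\begin{equation}\label{eq:series}
u_\kappa(\tau)=\sum_mU_m^\kappa\,e^{i(m\cdot\omega)\tau}
\end{equation}
solves \eqref{eq:u}. Its spectrum contains only integer combinations of the driving frequencies. In particular, for a periodic drive it has the period of the drive. We write $w_\kappa=u_\kappa-\kappa/2$ and $\HH_\kappa=-\partial_\tau^2-2w_\kappa$.

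\begin{proposition}\label{prop:min}
There is $\kappa_*>0$ with the following properties, where $u_*=u_{\kappa_*}$, $w_*=w_{\kappa_*}$ and $E_*=\kappa_*^2/4$.
\begin{enumerate}
\item[(a)] Eq.~\eqref{eq:u} has a solution if and only if $\kappa\ge\kappa_*$. In that case $u_\kappa$ is its only solution with $\HH\ge0$. It has $\eps_0>0$ for $\kappa>\kappa_*$ and $\eps_0=0$ for $\kappa=\kappa_*$. As $\kappa\downarrow\kappa_*$, $u_\kappa\to u_*$ uniformly.
\item[(b)] Every $z\in\BB^2$ satisfies $E_*\le\sup_\tau(z''+z^2+q)$.
\item[(c)] The value $u_\kappa(0)$ is continuous in $\kappa\ge\kappa_*$. The pair $(\kappa_*,u_*(0))$ is continuous in $(p,\omega)$. For $K=2$ and $\omega_2\to\infty$, it tends to the pair of the first tone alone.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) The spectral measure $\sigma$ of a solution satisfies $(\kappa+\nu^2)\sigma=\sigma*\sigma+\hat q$, where $\hat q$ is the spectral measure of $q$. Its masses $\sigma_0$ at $0$ and $\sigma_1$ at $\omega_1$ obey
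\[
(\kappa+\omega_1^2)\sigma_1\ge p_1,\qquad \kappa\sigma_0\ge\sigma_0^2+2\sigma_1^2 .
\]
Hence $\kappa>0$ and $\kappa(\kappa+\omega_1^2)\ge\sqrt8\,p_1$. By induction, $\sigma$ dominates the image of every iterate of \eqref{eq:U} under $m\mapsto m\cdot\omega$. So a solution exists if and only if $\kappa>0$ and $S(\kappa)<\infty$.

If $\kappa\ge2\sqrt{q(0)}$, every iterate has total mass at most $\kappa/2$. Therefore $\kappa_*=\inf\{\kappa>0:S(\kappa)<\infty\}$ is finite and positive. Lemma~\ref{lem:bound}, applied to \eqref{eq:w}, bounds $S(\kappa)=u_\kappa(0)$ as $\kappa\downarrow\kappa_*$. Each iterate is continuous in $\kappa$, so exchanging two increasing limits gives $U^\kappa\uparrow U^{\kappa_*}$. Thus $S(\kappa_*)<\infty$ and $u_\kappa\to u_*$ uniformly.

For $\kappa>\kappa_*$ we have
\begin{equation}\label{eq:D}
D=w_*-w_\kappa=u_*-u_\kappa+\tfrac12(\kappa-\kappa_*)\in\PP,\qquad \HH_\kappa D=D^2+E-E_* .
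\end{equation}
Lemma~\ref{lem:semi}(i) gives $\eps_0>0$. By uniform convergence, $\eps_0\ge0$ at $\kappa_*$. Uniqueness among solutions with $\HH\ge0$ follows from Lemma~\ref{lem:comp}.

Suppose that $\eps_0>0$ at $\kappa_*$. By Lemma~\ref{lem:semi}(ii) and the contraction principle, $\phi=\HH_{\kappa_*}^{-1}(\phi^2+\eta)$ has a solution $\phi\in\PP$ for small $\eta>0$. Then $w_*+\phi$ solves \eqref{eq:w} with $E=E_*-\eta$. The function $w_*+\phi+\sqrt E$ lies in $\PP$ for small $\eta$, because $U_0^{\kappa_*}>0$. It solves \eqref{eq:u} with $\kappa=2\sqrt E<\kappa_*$, a contradiction.

(b) Suppose $z''+z^2+q\le E_*-\eta$ with $\eta>0$. Lemma~\ref{lem:comp} gives $z-w_*\ge0$, and $\HH_{\kappa_*}(z-w_*)\ge(z-w_*)^2+\eta$. Lemma~\ref{lem:semi}(i) then contradicts $\eps_0=0$.

(c) Let $q_n\to q$ in the sense of distributions, with $q_n$ uniformly bounded, and let $\kappa_n\to\kappa$. Let $u_n$ be corresponding solutions with $\HH\ge0$. By Lemma~\ref{lem:bound}, every subsequence has a further subsequence that converges locally uniformly. The limit lies in $\PP$, solves \eqref{eq:u} and has $\HH\ge0$. By (a), we conclude that $\kappa\ge\kappa_*(q)$ and $u_n\to u_\kappa$.

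This proves continuity in $\kappa$. It also reduces the other two claims to $\limsup E_*(q_n)\le E_*(q)$, which we obtain from (b). For convergent $(p,\omega)$, truncate the series \eqref{eq:series} for $u_*$ and subtract $\kappa_*/2$. The resulting trigonometric polynomial solves \eqref{eq:w} up to an error whose coefficients are arbitrarily small in $\ell^1(\Z^K)$. With the same coefficients, it does so for all nearby $(p,\omega)$ as well. For $\omega_2\to\infty$, add $2p_2\omega_2^{-2}\cos(\omega_2\tau)$ to the function $w_*$ of the first tone. The error is then $O(\omega_2^{-2})$.
\end{proof}

\subsection{Summary: the synchronization margin}
By Proposition~\ref{prop:min}(a), $\kappa_*$ and $u_*$ depend only on the function $q$. We define
\begin{equation}\label{eq:M}
C_*=\frac{u_*(0)}b,\qquad M(I,\omega)=\hat\mu(C_*)-\sqrt{a+\kappa_*}\,.
\end{equation}

\begin{theorem}\label{thm:margin}
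For the model of Sec.~\ref{sec:model}, the function $M$ is continuous. If $M<0$, every steady state has $\Lambda_0>0$. If $M\ge0$, exactly one steady state has $\Lambda_0\le0$. It has the form $u_\kappa/b$, with $\Lambda_0<0$ if $M>0$ and $\Lambda_0=0$ if $M=0$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:min}, steady states with $\Lambda_0\le0$ correspond to the zeros of $\hat\mu(u_\kappa(0)/b)-\sqrt{a+\kappa}$ on $[\kappa_*,\infty)$. This function is continuous and strictly decreasing. It equals $M$ at $\kappa_*$ and tends to $-\infty$. The sign of $\Lambda_0$ is given by part (a) of the proposition, and the continuity of $M$ by part (c).
\end{proof}

\section{Steady state near a commensurate drive}\label{sec:cusp}
\subsection{Phenomenology and statement of the result}
Let $K\ge2$ and $\omega=\Omega n$, where $n_1,\dots,n_K$ are positive integers with greatest common divisor $1$. We replace $\omega_K$ by $\omega_K+\delta$. The new forcing is $\QQ(\tau,\delta\tau)$, where
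\[
\QQ(\tau,s)=\sum_{k<K}2p_k\cos(\omega_k\tau)+2p_K\cos(\omega_K\tau+s).
\]

The following heuristic picture explains the result and is not used in the proof. Locally, the detuned forcing is the periodic one with a phase shift $s$. Aligned phases are the least stable, so the critical mode is confined to a window of some width $\ell$ around $\tau=0$. This costs a kinetic energy $\ell^{-2}$, and $w$ can rise by the same amount before the mode becomes unstable. At a fold, a phase shift lowers $w$ by an amount of order $|s|$. The balance $\ell^{-2}\sim|\delta|\ell$ gives a gain of order $|\delta|^{2/3}$.

In this section, periodic in $\tau$ means $2\pi/\Omega$-periodic, and $\av\cdot$ is the average over a period. Write $w_0$, $E_0$ and $\HH_0$ for $w_*$, $E_*$ and $\HH_{\kappa_*}$ at $\delta=0$. The function $w_0$ is smooth, even and periodic. Since $\eps_0=0$, Floquet theory shows that $0$ is the lowest periodic eigenvalue of $\HH_0$. This eigenvalue is simple and has an even eigenfunction $\psi>0$, which we normalize by
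\[
\av{\psi^{-2}}=1 .
\]
The equation $\HH_0\phi=G$ has a periodic solution if and only if $\av{\psi G}=0$. In particular, $\HH_0$ is invertible on odd periodic functions. Expand $\QQ(\tau,s)=q+sq_1+s^2q_2+O(s^3)$, so that $q_1=-2p_K\sin(\omega_K\tau)$ and $q_2=-p_K\cos(\omega_K\tau)$. Define the odd periodic function $w_1$ and the number $B$ by
\begin{equation}\label{eq:B}
\HH_0w_1=q_1,\qquad B=-\av{\psi\,(w_1^2+q_2)} .
\end{equation}
Finally, consider the inner equation
\begin{equation}\label{eq:inner}
A''+A^2=X^2+e,\qquad X\in\R .
\end{equation}

\begin{theorem}\label{thm:cusp}
There is a least $e$ for which \eqref{eq:inner} has a solution on $\R$. The solution $A_*$ at that value is unique, and $A_*(0)>0$.

For the model of Sec.~\ref{sec:model}, with $K\ge2$ commensurate frequencies and any positive amplitudes, we have $B>0$. As $\delta\to0$ from either side,
\begin{equation}\label{eq:cusp}
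M(I,\omega+\delta e_K)=M(I,\omega)+\big(\Gamma+o(1)\big)|\delta|^{2/3},\qquad
\Gamma=\frac{\hat\mu'(C_*)}b\,A_*(0)\,\psi(0)\left(\frac B{\av{\psi^3}^2}\right)^{1/3}>0 .
\end{equation}
\end{theorem}
The rest of the section proves the theorem.

\subsection{The inner problem}
Put $\NN[A]=A''+A^2-X^2$, which is convex in $A$, and define
\[
e_*=\inf_{A\in C_c^\infty(\R)}\ \sup_X\NN[A]\in[-\infty,0].
\]
The finiteness of $e_*$ and the existence of $A_*$ will be obtained in Sec.~\ref{sec:limit}.

\begin{lemma}\label{lem:inner}
If \eqref{eq:inner} has a solution on $\R$, then $e\ge e_*$. For $e=e_*$ there is at most one solution, and it satisfies $A(0)>0$.
\end{lemma}
\begin{proof}
Call $A$ a supersolution at level $e$ if it is $C^1$ and piecewise $C^2$, $\NN[A]\le e$, and $|A|+|A'|\le\CC(1+X^2)$. Every solution on $\R$ has this growth. To see it, apply Lemma~\ref{lem:bound} to $t\mapsto L^{-2}A(X+t/L)$ with $L=(1+|X|)^{1/2}$. We prove three facts about a supersolution $A$ at level $e$.

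\emph{(i) We have $e_*\le e$.} Let $\vartheta$ be smooth with values in $[0,1]$, equal to $0$ on $[-1,1]$ and to $1$ outside $[-2,2]$. Put $\vartheta_R=\vartheta(\cdot/R)$ and $A_R=(1-\vartheta_R^6)A$. For large $R$ and $R\le|X|\le2R$,
\[
\NN[A_R]-e\le-\tfrac12\vartheta_R^6R^2+\CC\vartheta_R^4R\le\CC/R .
\]
Elsewhere $\NN[A_R]\le e$. By Jensen's inequality, mollifying $A_R$ at a small scale increases this bound by an arbitrarily small amount.

\emph{(ii) If $\NN[A]\le e-\eta$ on $J=\{X^2+e\le1\}$ for some $\eta>0$, then $e_*<e$.} By convexity, $\NN[(1-t)A]\le(1-t)\NN[A]-tX^2$. For small $t>0$, this is at most $e-t$ outside $J$ and at most $e-\eta/2$ on $J$. Now apply (i).

\emph{(iii) If $A\le0$, then $e_*<e$.} Choose $\phi_0\ge0$ in $C_c^\infty$ with $\phi_0''\le e-1$ on $[-1,1]$. For large $R$, the function $\phi=R^2\phi_0(\cdot/R)$ satisfies $\phi''\le X^2+e-1$ everywhere. Since $A\phi\le0$, we get $\NN[(1-t)A+t\phi]\le e-t+t^2\phi^2$. Take $t$ small and apply (i). The choice $A=0$, $e=0$ shows that $e_*<0$.

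Fact (i) is the first claim of the lemma. Suppose next that $A_1\ne A_2$ solve \eqref{eq:inner} with $e=e_*$. Their difference $\Delta$ solves a linear second order equation, so its zeros are isolated. Their midpoint $\bar A$ has $\NN[\bar A]=e_*-\Delta^2/4$. Choose $\phi\in C_c^\infty$ equal to $-(X-X_i)^2$ near each zero $X_i\in J$ of $\Delta$, with no other zero of $\Delta$ in its support. For small $t>0$, $\NN[\bar A+t\phi]\le e_*$ everywhere, with strict inequality on $J$. This contradicts (ii).

By uniqueness, a solution $A$ at $e_*$ is even. Hence $A'(0)=0$ and $A''(0)=e_*-A(0)^2<0$. Suppose $A(0)\le0$. If $A'$ has no positive zero, then $A\le0$, contradicting (iii). Otherwise let $X_1$ be its first positive zero. Then $A''(X_1)\ge0$, so $A(X_1)^2\le X_1^2+e_*$. Replacing $A$ by the constant $A(X_1)$ for $|X|\ge X_1$ gives a non-positive supersolution at level $e_*$. This again contradicts (iii).
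\end{proof}

\subsection{The effect of a frozen phase shift}
Here we show that aligned phases are strictly the least stable. This step uses positivity in Fourier space. The Fourier coefficients of $u_\kappa$ are
\[
\rho_j=\sum_{m\cdot n=j}U_m^\kappa>0,\qquad j\in\Z .
\]
The coefficients $\psi_j$ of $\psi$ are also positive. Indeed, replacing $\psi_j$ by $|\psi_j|$ does not increase the quadratic form of $\HH_0$, so simplicity gives $\psi_j\ge0$. The eigenvalue equation then gives $(\kappa_*+j^2\Omega^2)\psi_j\ge2\rho_j\av\psi>0$.

\paragraph{Small shifts: proof that $B>0$ --}
We bound $B$ from below by a sum of squares. Take first $\kappa>\kappa_*$. The $m$-th entry of each iterate of \eqref{eq:U} is a polynomial in $p_K$ with non-negative coefficients, divisible by $p_K^{|m_K|}$. By Proposition~\ref{prop:min}(c), $S(\kappa)$ remains finite when $p_K$ is multiplied by some $1+\eta>1$. Hence $\sum_m(1+\eta)^{|m_K|}U_m^\kappa<\infty$. Define the odd sequence $v_j$ by
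\[
\rho_jv_j=\sum_{m\cdot n=j}m_KU_m^\kappa .
\]
By the Cauchy--Schwarz inequality, $\sum_j\rho_jv_j^2<\infty$. Summing \eqref{eq:U} over $m\cdot n=j$, with weights $1$ and $m_K$, gives
\begin{equation}\label{eq:moments}
\begin{split}
(\kappa+j^2\Omega^2)\rho_j&=\sum_{j_1+j_2=j}\rho_{j_1}\rho_{j_2}+\sum_{m\cdot n=j}Q_m,\\
(\kappa+j^2\Omega^2)\rho_jv_j&=\sum_{j_1+j_2=j}\rho_{j_1}\rho_{j_2}(v_{j_1}+v_{j_2})+\sum_{m\cdot n=j}Q_mm_K .
\end{split}
\end{equation}
The second line says that the odd function $w_1^\kappa=i\sum_j\rho_jv_je^{ij\Omega\tau}$ solves $\HH_\kappa w_1^\kappa=q_1$. Now put
\[
V_j=\sum_{j_1+j_2=j}\rho_{j_1}\rho_{j_2}(v_{j_1}+v_{j_2}-v_j)^2+\sum_{m\cdot n=j}Q_m(m_K-v_j)^2 .
\]
Expanding the squares and using \eqref{eq:moments}, we find
\[
V_j=-2\big[(w_1^\kappa)^2+q_2\big]_j-\Big[(\kappa+j^2\Omega^2)\rho_jv_j^2-2\sum_l\rho_{j-l}\rho_lv_l^2\Big],
\]
where $[F]_j$ is the $j$-th Fourier coefficient of $F$. Multiply by the rapidly decaying sequence $\psi_j$ and sum over $j$. The last bracket contributes $-\sum_j\rho_jv_j^2[\HH_\kappa\psi]_j$. This is non-positive, because $\HH_\kappa\psi=2(w_0-w_\kappa)\psi\in\PP$ by \eqref{eq:D}. Therefore
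\[
\sum_j\psi_jV_j\le-2\av{\psi\,((w_1^\kappa)^2+q_2)} .
\]

Let $\kappa\downarrow\kappa_*$. Then $\|\HH_\kappa-\HH_0\|\to0$, and $\HH_0$ is invertible on odd functions, so $w_1^\kappa\to w_1$ in $L^2$ of a period. In particular each $v_j$ converges. Fatou's lemma gives $\sum_j\psi_jV_j\le2B$ for the limiting values. If $B\le0$, every square in every $V_j$ vanishes. The first sum then forces $v_j=jv_1$. The second forces $v_{n_1}=0$ and $v_{n_K}=1$. These conditions are incompatible, so $B>0$.

\paragraph{Finite shifts --}
Let $d=\gcd(n_1,\dots,n_{K-1})$ and $\Sigma=(2\pi/d)\Z$. Note that $d$ and $n_K$ are coprime. For each $s_0\in\Sigma$ there is therefore a multiple $\tau_0$ of $2\pi/(d\Omega)$ such that
\begin{equation}\label{eq:shift}
\QQ(\tau,s_0+s)=\QQ(\tau+\tau_0,s)\quad\text{for all }\tau,s .
\end{equation}
We claim that for each $s\notin\Sigma$ there is a smooth periodic function $z_s$ with
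\begin{equation}\label{eq:strict}
z_s''+z_s^2+\QQ(\cdot,s)<E_0 .
\end{equation}

The function $\tilde w=\sum_mU_m^{\kappa_*}e^{i(m\cdot\omega)\tau+im_Ks}-\kappa_*/2$ satisfies \eqref{eq:strict} with equality. The Fourier coefficients $\tilde\rho_j$ of $\tilde w+\kappa_*/2$ obey $|\tilde\rho_j|\le\rho_j$. Moreover $\tilde\rho_0<\rho_0$, because some $m$ with $m\cdot n=0$ has $m_K=d$. Compare the quadratic form of $-\partial_\tau^2-2\tilde w$ on coefficients $\phi_j$ with that of $\HH_0$ on $|\phi_j|$. This shows that the lowest periodic eigenvalue of the first operator satisfies $\tilde\eps\ge2(\rho_0-\tilde\rho_0)>0$. Let $\tilde\psi>0$ be its eigenfunction. For $z_s=\tilde w+t\tilde\psi$, the left side of \eqref{eq:strict} equals $E_0-t\tilde\eps\tilde\psi+t^2\tilde\psi^2$. A small $t>0$ proves the claim.

\subsection{Upper bound on the critical value}
For a smooth function $W(\tau,s)$, periodic in $\tau$ and $2\pi$-periodic in $s$, put
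\[
\FF_\delta[W]=(\partial_\tau+\delta\partial_s)^2W+W^2+\QQ .
\]
Let $E_*(\delta)$ be the critical value of the detuned drive. Proposition~\ref{prop:min}(b), applied to $z(\tau)=W(\tau,\delta\tau)$, gives
\begin{equation}\label{eq:var}
E_*(\delta)\le\sup_{\tau,s}\FF_\delta[W].
\end{equation}

\paragraph{The outer profile --}
By \eqref{eq:B}, there is a periodic $w_2$ with $\HH_0w_2=w_1^2+q_2+B/\av\psi$. Then
\[
\FF_0[w_0+sw_1+s^2w_2]=E_0-\frac B{\av\psi}s^2+O(s^3).
\]
We use this profile near $s=0$, and its translates \eqref{eq:shift} near the other points of $\Sigma$. Elsewhere we use finitely many of the functions $z_s$, each of which satisfies \eqref{eq:strict} for an open interval of shifts. We join these pieces with a partition of unity in $s$. The operator $\FF_0$ is convex and contains no derivative in $s$. We thus obtain a smooth $W$ that equals the quadratic profile, or its translate, near each point of $\Sigma$ and satisfies
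\[
\FF_0[W]\le E_0-2\gamma\operatorname{dist}(s,\Sigma)^2\quad\text{for some }\gamma>0 .
\]

Set $E_1=2\av{\psi w_1'}/\av\psi$, and let $w_3$ be a periodic solution of $\HH_0w_3=2w_1'-E_1$. Choose a smooth doubly periodic $\widetilde W$ equal to $w_3$ near $s=0$ and to its translates near the other points of $\Sigma$. Put $W_\delta=W+\delta\widetilde W$. The coefficient of $\delta$ in $\FF_\delta[W_\delta]$ is $2\partial_\tau\partial_sW+\partial_\tau^2\widetilde W+2W\widetilde W$. It is smooth and equals $E_1$ on $\Sigma$. By Young's inequality,
\begin{equation}\label{eq:far}
\FF_\delta[W_\delta]\le E_0+E_1\delta-\gamma\operatorname{dist}(s,\Sigma)^2+\CC\delta^2 .
\end{equation}
Let $h$ be the real cube root of $\delta$ and write $s=h^2X$, so that $\delta\partial_s=h\partial_X$. Uniformly in $\tau$ and for bounded $X$,
\begin{equation}\label{eq:near}
W_\delta=w_0+h^2Xw_1+O(h^3),\qquad
\FF_\delta[W_\delta]=E_0+E_1\delta-h^4\frac{BX^2}{\av\psi}+O(h^5).
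\end{equation}

\paragraph{The inner correction --}
Fix $y\in C_c^\infty(\R)$, and let $\chi(\tau)=\int_0^\tau(\psi^{-2}-1)$, which is periodic. Near $s=0$ we add to $W_\delta$ the function
\[
\Pi=h^2y(X)\psi+h^3y'(X)\chi\psi+h^4\Phi(\tau,X),
\]
where $\Phi$ is chosen below. We add its translates near the other points of $\Sigma$. The change in $\FF_\delta$ is
\[
-\HH_0\Pi+2h\partial_\tau\partial_X\Pi+h^2\partial_X^2\Pi+2(W_\delta-w_0)\Pi+\Pi^2 .
\]
For any function $\phi$ we have
\begin{equation}\label{eq:doob}
-\HH_0(\psi\phi)=\psi^{-1}(\psi^2\phi')' ,
\end{equation}
and so $\HH_0(\chi\psi)=2\psi'$. The terms of order $h^2$ and $h^3$ therefore vanish. The coefficient of $h^4$ is $-\HH_0\Phi+G$, where
\[
G=y''\big(2(\chi\psi)'+\psi\big)+2Xy\,w_1\psi+y^2\psi^2 .
\]
Integration by parts gives $\av{2\psi(\chi\psi)'}=\av{\psi^2\chi'}=1-\av{\psi^2}$, and parity gives $\av{w_1\psi^2}=0$. With $\alpha=\av{\psi^3}$, we get $\av{\psi G}=y''+\alpha y^2$. Choose $\Phi$ so that $\HH_0\Phi=G-\av{\psi G}/\av\psi$. It can be taken as a combination of $y''$, $Xy$ and $y^2$ with periodic coefficients, so it vanishes outside the support of $y$. For $|X|\le R$, with $R$ fixed, we obtain
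\[
\FF_\delta[W_\delta+\Pi]=E_0+E_1\delta+\frac{h^4}{\av\psi}\big(y''+\alpha y^2-BX^2\big)+O(h^5).
\]

Take $R$ so large that $[-R,R]$ contains the support of $y$. Where $\operatorname{dist}(s,\Sigma)\ge Rh^2$, the correction vanishes, and \eqref{eq:far} gives the bound $E_0+E_1\delta-\gamma R^2h^4+O(h^6)$. Since $R$ can be taken arbitrarily large, \eqref{eq:var} implies
\[
\limsup_{\delta\to0}\EE_\delta\le\sup_X\big(y''+\alpha y^2-BX^2\big),\qquad
\EE_\delta:=\av\psi\,\frac{E_*(\delta)-E_0-E_1\delta}{h^4}.
\]
The substitution
\begin{equation}\label{eq:rescale}
y(X)=\frac{L^2}\alpha A(LX),\qquad L=(\alpha B)^{1/6},
\end{equation}
turns $y''+\alpha y^2-BX^2$ into $(L^4/\alpha)\NN[A]$. Optimizing over $y$, we conclude that
\begin{equation}\label{eq:upper}
\limsup_{\delta\to0}\EE_\delta\le\frac{L^4}\alpha\,e_* .
\end{equation}

\subsection{Convergence of the critical solution}\label{sec:limit}
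Let $w_*^\delta$ be the critical solution of the detuned drive. Use the variable $Y=h\int_0^\tau\psi^{-2}=h\tau+O(h)$, and define $y_\delta$ by
\[
w_*^\delta(\tau)=W_\delta(\tau,\delta\tau)+h^2\psi(\tau)\,y_\delta(Y).
\]
On the line $s=\delta\tau$ we have $X=h\tau=Y+O(h)$. Insert this decomposition into \eqref{eq:w}, and use \eqref{eq:near} and \eqref{eq:doob}. The result is
\begin{equation}\label{eq:y}
y_\delta''+\psi^5y_\delta^2+\big(2Y\psi^4w_1+O(h)\big)y_\delta=\frac{\psi^3}{\av\psi}\big(\EE_\delta+BY^2\big)+O(h).
\end{equation}
Here primes are derivatives in $Y$, and $\psi$ and $w_1$ are evaluated at $\tau(Y)$. The errors are uniform for bounded $Y$ and do not depend on $y_\delta$ or $\EE_\delta$.

By \eqref{eq:upper}, the right side of \eqref{eq:y} is locally bounded from above. Lemma~\ref{lem:bound} then shows that $\EE_\delta$ is bounded, and that $y_\delta$ and $y_\delta'$ are locally bounded. In particular $e_*$ is finite. Every sequence $\delta\to0$ has a subsequence along which $\EE_\delta\to\EE$ and $y_\delta\to y$ locally uniformly.

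For periodic $F$, the function $F(\tau(Y))$ converges weak-$*$ to $\av{F\psi^{-2}}$, because $\de Y=h\psi^{-2}\de\tau$. We can therefore pass to the limit in \eqref{eq:y} in the sense of distributions. Using $\av{\psi^2w_1}=0$ again, we get
\[
y''+\alpha y^2=\EE+BY^2\quad\text{on }\R .
\]
After the substitution \eqref{eq:rescale}, this is \eqref{eq:inner} with $e=\alpha\EE/L^4\le e_*$. Lemma~\ref{lem:inner} shows that $e=e_*$, and that the solution is unique and positive at the origin. This proves the first part of Theorem~\ref{thm:cusp}.

The limit does not depend on the subsequence, so $y_\delta(0)\to L^2A_*(0)/\alpha=A_*(0)(B/\alpha^2)^{1/3}$. Hence
\[
w_*^\delta(0)=w_0(0)+\Big(A_*(0)\,\psi(0)\,(B/\alpha^2)^{1/3}+o(1)\Big)|\delta|^{2/3}.
\]
On the other hand, $E_*(\delta)=E_0+O(\delta)$, so $\kappa_*$ changes by $O(\delta)$. Since $bC_*=w_*(0)+\kappa_*/2$, Eq.~\eqref{eq:cusp} follows from \eqref{eq:M}. Finally, $\hat\mu'(C_*)>0$ because $\hat\mu$ is convex and strictly increasing and $C_*>0$. This completes the proof of Theorem~\ref{thm:cusp}. \qed

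\section{Phase diagrams}\label{sec:phase}
\subsection{The transition surface}
Eq.~\eqref{eq:u} is invariant under the substitution of $\lambda u(\sqrt\lambda\,\tau)$, $\lambda\kappa$, $\lambda I$ and $\sqrt\lambda\,\omega$ for $u$, $\kappa$, $I$ and $\omega$. Therefore
\begin{equation}\label{eq:scale}
M(\lambda I,\sqrt\lambda\,\omega)=\hat\mu(\lambda C_*)-\sqrt{a+\lambda\kappa_*}\,.
\end{equation}
The right side is convex in $\lambda\ge0$, is negative at $0$ and tends to $+\infty$. It has a unique zero $\lambda_c(I,\omega)$, is negative before it and is positive after it. Since $M$ is continuous, so is $\lambda_c$. Each scaling orbit thus crosses the transition exactly once, and frequency ratios are constant along it.

\subsection{Pass bands for two tones}
Take $K=2$. Fix $\pi=(I_1,I_2,\omega_1)\in(0,\infty)^3$ and regard $M$ as a function $M_\pi(\xi)$ of the ratio $\xi=\omega_2/\omega_1\in(0,\infty)$. The \emph{pass bands} are the connected components of $S_+=\{M_\pi>0\}$. There, a steady state with $\Lambda_0<0$ exists. The \emph{stop bands} are the components of $S_-=\{M_\pi<0\}$. There, every steady state has $\Lambda_0>0$.

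\begin{theorem}\label{thm:bands}
For the model of Sec.~\ref{sec:model} with $K=2$, the following hold for all $\pi$ outside a meager set.
\begin{enumerate}
\item[(a)] Between any point of $S_+$ and any point of $S_-$ there are infinitely many pass bands and infinitely many stop bands.
\item[(b)] The transition set $\overline{S_+}\cap\overline{S_-}\subset(0,\infty)$ has no isolated point and contains no rational number.
\end{enumerate}
The set of $\pi$ for which both $S_+$ and $S_-$ are non-empty is open and non-empty. It contains every $\pi$ for which $S_+\ne\emptyset$ and the first tone alone has $M<0$.
\end{theorem}
\begin{proof}
We first show how to create a stop band. Take any $\pi$ and any rational $\xi$. Rescale $\pi$ by the corresponding $\lambda_c$, so that $M_\pi(\xi)=0$. By Theorem~\ref{thm:cusp}, $M_\pi(\xi\pm\eta)>0$ for small $\eta>0$. Fix such an $\eta$ and decrease $\lambda$ slightly. The signs at $\xi-\eta$, $\xi$ and $\xi+\eta$ are now $+,-,+$.

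In particular, both signs occur for some $\pi$, and this condition is open by continuity. The last claim of the theorem follows from the limit $\omega_2\to\infty$ in Proposition~\ref{prop:min}(c).

(a) Fix rationals $0<\xi'<\xi''$, and let $O$ be the open set of $\pi$ with $M_\pi(\xi')M_\pi(\xi'')<0$. Let $O_l\subset O$ be the open subset on which $M_\pi$ takes strictly alternating signs at some points $\xi_0<\dots<\xi_l$ of $[\xi',\xi'']$. Then $O_1=O$. We claim that $O_{l+2}$ is dense in $O_l$.

Let $\pi\in O_l$. The function $M_\pi$ vanishes at some point of $(\xi_0,\xi_1)$, where $\lambda_c=1$. At a nearby rational $\xi$, the value $\lambda_c$ is as close to $1$ as we wish. The construction above therefore moves $\pi$ by an arbitrarily small amount and preserves the signs at all the points $\xi_i$. It inserts the pattern $+,-,+$ between $\xi_0$ and $\xi_1$, which adds two sign changes. This proves the claim.

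It follows that each set $O\setminus O_l$ is nowhere dense. Outside the union of these sets over $l$, $\xi'$ and $\xi''$, statement (a) holds.

(b) For rational $\xi$, the closed set $\{\pi:M_\pi(\xi)=0\}$ meets each scaling orbit once, so it is nowhere dense. We discard these sets too. Then the transition set contains no rational number, and $S_+\cup S_-$ is dense. By connectedness, every interval from a point of $S_+$ to a point of $S_-$ meets the transition set. By (a), any neighborhood of a transition point contains arbitrarily many disjoint intervals of this kind.
\end{proof}

For such $\pi$, the transition set is thus locally a Cantor set whenever it is not empty.

\section{Minimal power of a synchronizing drive}\label{sec:power}
The power per degree of freedom of the drive in \eqref{eq:model} is $P=\frac12\sum_kI_k^2$. More generally, consider a stationary input with any correlation function $c_{\rm in}\in\PP$. It enters \eqref{eq:steady} through $c_{\rm in}$ in place of the sum of cosines, and its power is $P=c_{\rm in}(0)$. Note that $bc(0)^2$ is the variance of the quadratic force in the steady state.

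\begin{theorem}\label{thm:power}
Consider the model of Sec.~\ref{sec:model}.
\begin{enumerate}
\item[(a)] For every synchronizing drive made of $K\ge1$ commensurate tones, there is a synchronizing drive made of $\max(K,2)$ commensurate tones with strictly smaller power.
\item[(b)] For every input correlation $c_{\rm in}\in\PP$, every steady state with $\Lambda_0\le0$ satisfies
\[
P\ge\tfrac34\,b\,c(0)^2\ge\tfrac34\,b\,\big(\hat\mu^{-1}(gg_1)\big)^2>0 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(a) If $K=1$, split the tone into two tones with the same frequency and amplitudes $I_1/\sqrt2$. This changes neither $q$ nor $P$. We may thus assume $K\ge2$ and $M\ge0$. By Theorem~\ref{thm:cusp}, a small detuning $\delta\ne0$ with $\delta/\Omega$ rational gives $M>0$ at the same power. By continuity, we can then decrease the amplitudes and keep $M>0$.

(b) Eq.~\eqref{eq:u} holds with $q=bc_{\rm in}$. Put $V=-u''(0)\ge0$. Since $\cos x\ge1-x^2/2$, positive definiteness gives $u(\tau)\ge u(0)-V\tau^2/2$. Hence
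\[
0\le\HH\le-\partial_\tau^2+V\tau^2+\kappa-2u(0).
\]
The bottom of the spectrum of $-\partial_\tau^2+V\tau^2$ is $\sqrt V$, so $\kappa\ge2u(0)-\sqrt V$. Evaluating \eqref{eq:u} at $\tau=0$, we get
\[
bP=\kappa u(0)+V-u(0)^2\ge u(0)^2-u(0)\sqrt V+V\ge\tfrac34u(0)^2 .
\]
This is the first inequality. For the second, note that $\int u\phi^2\ge0$ for every centered Gaussian $\phi$, because $u\in\PP$. Testing $\HH\ge0$ on Gaussians of diverging width gives $\kappa\ge0$, that is, $\hat\mu(c(0))\ge gg_1$.
\end{proof}

\paragraph{Comparison with a static input --}
For constant $c_{\rm in}$, the marginal fixed point has $u=\kappa/2$. It satisfies $P=bc(0)^2$ and $\hat\mu(c(0))=\sqrt{a+2bc(0)}$. So the best constant in the first inequality of (b) lies between $3/4$ and $1$. As $g_2\to0$, the value $c(0)$ of this fixed point tends to $\hat\mu^{-1}(gg_1)$. In that limit, no spectrum saves more than a quarter of the power of the marginal static input.

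\paragraph{On the superposition of two tones --}
In the examples of \cite[Sec.~6.5.1]{FU}, a pair of tones fails to synchronize the system when one of its members fails alone. This is not a general rule for steady states. By \eqref{eq:scale}, some single tone is synchronizing. Call its frequency $\omega$, and let $I$ be the least synchronizing amplitude at that frequency. It exists and is positive, by continuity and Theorem~\ref{thm:power}(b). Take two tones of amplitude $I/\sqrt2$ with frequencies $\omega$ and $\omega+\delta$. For small $\delta\ne0$, each alone has $M<0$, while the pair has $M>0$.

\section{Conclusions}
We analyzed the steady state DMFT equations of the simplest model of \cite{FU} under several incoherent tones. The synchronization margin has a cusp at every rational frequency ratio, so no piecewise smooth formula can describe it. For generic parameters, the passage from chaos to synchronization takes place through infinitely many bands. The same cusp shows that no periodic superposition of finitely many tones has minimal power, while the bound $3/4$ limits the gain from any stationary input.

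Several questions remain open. Our genericity is in the sense of Baire, and we have no estimate on the widths of the bands or on their number for Lebesgue-typical parameters. The best constant in Theorem~\ref{thm:power}(b) and the spectra that approach it are unknown. It would also be useful to know how many bands are visible at finite $N$ and finite time, and whether the same structure appears in the network of \cite{RAS}.

\begin{thebibliography}{99}
\bibitem{FU} S.~J. Fournier and P.~Urbani, High-dimensional random dynamical systems: co-existence of chaotic attractors, phase transitions, and response to periodic drive, arXiv:2511.09679. Published under a revised title in J. Stat. Mech. (2026) 043302. Section numbers refer to the arXiv version.
\bibitem{SCS} H.~Sompolinsky, A.~Crisanti and H.-J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. 61 (1988) 259.
\bibitem{RAS} K.~Rajan, L.~F. Abbott and H.~Sompolinsky, Stimulus-dependent suppression of chaos in recurrent neural networks, Phys. Rev. E 82 (2010) 011903.
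\bibitem{MGS} S.~P. Muscinelli, W.~Gerstner and T.~Schwalger, How single neuron properties shape chaotic dynamics and signal transmission in random neural networks, arXiv:1812.06925.
\bibitem{Eng} R.~Engelken, A.~Ingrosso, R.~Khajeh, S.~Goedeke and L.~F. Abbott, Input correlations impede suppression of chaos and learning in balanced rate networks, arXiv:2201.09916.
\bibitem{FSU} S.~J. Fournier, L.~V. Spallanzani and P.~Urbani, Learning limit cycles via Hebbian synaptic plasticity, arXiv:2607.24478.
\bibitem{SGH} J.~Schuecker, S.~Goedeke and M.~Helias, Optimal sequence memory in driven random networks, Phys. Rev. X 8 (2018) 041029.
\bibitem{MK} R.~Mettin and T.~Kurz, Optimized periodic control of chaotic systems, arXiv:chao-dyn/9505004.
\bibitem{Wil} M.~Wilkinson, Critical properties of electron eigenstates in incommensurate systems, Proc. R. Soc. Lond. A 391 (1984) 305.
\bibitem{RB} R.~Rammal and J.~Bellissard, An algebraic semi-classical approach to Bloch electrons in a magnetic field, J. Phys. France 51 (1990) 1803.
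\bibitem{Pan} B.~Pannetier, J.~Chaussy, R.~Rammal and J.~C. Villegier, Experimental fine tuning of frustration: two-dimensional superconducting network in a magnetic field, Phys. Rev. Lett. 53 (1984) 1845.
\bibitem{Hol} P.~Holmes, On a second-order boundary value problem arising in combustion theory, Quart. Appl. Math. 40 (1982) 53.
\bibitem{CR} M.~G. Crandall and P.~H. Rabinowitz, Some continuation and variational methods for positive solutions of nonlinear elliptic eigenvalue problems, Arch. Rational Mech. Anal. 58 (1975) 207.
\bibitem{Ev} L.~C. Evans, The perturbed test function method for viscosity solutions of nonlinear PDE, Proc. Roy. Soc. Edinburgh A 111 (1989) 359.
\end{thebibliography}

\end{document}
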